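# Accelerating Contextual Linear Bandits with Leased Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistent-candidate policy keeps $k$ of the $K$ actions from one round to the next and sees $q$ random challengers. With fixed features, $k=1$ already gives sublinear regret. We ask how large $k$ must be when the features change every round and the learner competes with the best shortlist of $s$ actions. The answer depends on the delay $\tau$ with which the contexts react to the learner. Up to logarithmic factors, it is
$$\min\{K,\ s+sK/(q\tau)\}.$$
Our algorithm, Leased Candidate LinUCB (LC-LinUCB), keeps each challenger for a time proportional to the credit it has earned. With $\widetilde O(d)$ further slots, where $d$ is the feature dimension, its regret is the usual linear-bandit term plus a horizon-independent discovery cost $O(s(K/q)\log K)$. Below the threshold, every policy has linear regret, even if it knows the reward parameter. For reactive contexts, the discovery cost is optimal, including its logarithm. In particular, fully adaptive contexts require $\widetilde\Theta(\sqrt{sK})$ candidates per round, whereas oblivious contexts require $\widetilde\Theta(s)$.

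## 1 Introduction

Contextual bandit algorithms choose an action after seeing a context, such as a user or a query. LinUCB (Li et al., 2010; Abbasi-Yadkori et al., 2011) does so by computing a feature vector and an optimistic score for each of the $K$ actions. On a large catalogue, this step dominates the running time.

Tong et al. (2026) proposed scoring only $k$ retained actions and $q$ uniformly sampled challengers. For fixed features, their PC-LinUCB adds a discovery cost of $O((K/q)\log K)$ to the regret. Their proof uses a running minimum of each action's scores, which stops being optimistic once features change, and they name the contextual case as a limitation. Their upper and lower bounds also depend on $k$ only through $K-k$. This leaves open what a large active set is needed for.

Related work falls into two groups. The first lets the learner choose any small set of actions in each round and collect the best reward in it. Streeter and Golovin (2008) treat this through online submodular maximization. Falck and Orton (2022) obtain regret $O(s\log T\log K)$ against the best $s$-set using $s\lceil\log T\rceil^2$ picks and full feedback, and give semi-bandit variants. Bhaskara et al. (2023) and Guan (2026) obtain horizon-independent regret against a single arm. Alabi et al. (2019) and Azizi et al. (2022) learn a small set of useful actions across a sequence of problems. In these models, a discarded action can be recalled at will.

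The second group limits memory. For prediction with $K$ experts, Peng and Rubinstein (2023) show that sublinear regret takes about $\sqrt K$ bits against adaptive adversaries, but only polylogarithmically many against oblivious ones. Our learner has unlimited memory. Its constraint is that a discarded action takes about $K/q$ rounds to return.

This constraint matters because the learner cannot quickly re-randomize its active set. Its own plays also alter the scores that decide what to retain. We handle both difficulties with *leases*. An arriving challenger is kept for a number of rounds set by its past credit, and it earns more credit while present. The presence of a useful action therefore grows exponentially, while the times at which it is present remain random. Leases are shorter than the reaction delay, so the contexts cannot respond to them.

Our contributions are the following.

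- We introduce LC-LinUCB. To our knowledge, it is the first persistent-candidate policy with a regret guarantee for changing features.
- We prove problem-independent and problem-dependent bounds against the best $s$-set. They require $k=\widetilde O(s+sK/(q\tau))$ and have discovery cost $O(s(K/q)\log K)$ (Theorems 1 and 2).
- We show that this size of active set is necessary up to logarithms (Theorem 3), and that one logarithm is needed even for i.i.d. contexts (Theorem 4).
- We prove a matching lower bound on the discovery cost for reactive contexts (Theorem 5).

## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

In round $t\le T$, action $i\in[K]$ has a feature vector $x_t(i)\in\mathbb R^d$ and mean reward
$$\mu_t(i)=\langle x_t(i),\theta^\star\rangle\in[0,1],$$
where $\|x_t(i)\|_2\le L$ and $\|\theta^\star\|_2\le B$.

We use the policy class of Tong et al. (2026, Section 4.1). Fix $k,q\ge1$ with $k+q\le K$. A *$(k,q)$-policy* enters round $t$ with an active set $\mathcal A_{t-1}$ of size $k$. It receives a uniformly random $q$-subset $\mathcal R_t$ of the other actions and sees the features of the candidates $\mathcal D_t=\mathcal A_{t-1}\cup\mathcal R_t$. It then plays $I_t\in\mathcal D_t$, observes $Y_t=\mu_t(I_t)+\eta_t$, and chooses $\mathcal A_t\subseteq\mathcal D_t$. The noise $\eta_t$ is $R$-sub-Gaussian conditionally on everything that precedes it.

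Let $\mathcal F_t$ be generated by the environment's random seed and the whole interaction through round $t$. Set $\mathcal F_t=\mathcal F_0$ for $t<0$. The contexts have *reaction delay* $\tau\ge1$ if $(x_t(i))_{i\in[K]}$ is $\mathcal F_{t-\tau}$-measurable for every $t$. The case $\tau=1$ is the fully adaptive setting in which LinUCB is usually analyzed. The case $\tau\ge T$ covers oblivious and i.i.d. contexts.

The comparator fixes a shortlist in hindsight and plays its best member in each realized context:
$$R_T(s)=\max_{1\le|S|\le s}\ \sum_{t=1}^T\Big(\max_{i\in S}\mu_t(i)-\mu_t(I_t)\Big).$$
The ordinary pseudo-regret is $R_T=R_T(K)$. It equals $R_T(s)$ whenever some $s$ actions include an optimal one in every round. Some restriction of this kind is needed, since no policy can find a fresh, uniformly placed good action in each round.

### 2.2 Confidence Sets and Delayed Scores

For $\lambda>0$, define
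$$V_t=\lambda I_d+\sum_{r\le t}x_r(I_r)x_r(I_r)^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{r\le t}x_r(I_r)Y_r,$$
$$\Gamma=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad \beta=R\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda B,\qquad\bar\beta=\max\{\beta,1\}.$$
We use three facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–12).

- **(F1)** The event $\mathcal E_\delta=\{\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta\text{ for all }t\le T\}$ has probability at least $1-\delta$.
- **(F2)** $\sum_{t\le T}\min\{1,\|x_t(I_t)\|^2_{V_{t-1}^{-1}}\}\le2\log(\det V_T/\det V_0)\le2\Gamma$.
- **(F3)** For $r\le t$ and all $x$, $\|x\|^2_{V_r^{-1}}\le(\det V_t/\det V_r)\|x\|^2_{V_t^{-1}}$.

Fix an integer $\ell$ with
$$1\le\ell\le K/q,\qquad 2\ell-1\le\tau.\tag{1}$$
*Block* $b$ consists of rounds $(b-1)\ell+1,\dots,b\ell$. For $b\ge2$, put $t_b=(b-2)\ell+1$. *Window* $b$ consists of rounds $t_b+1,\dots,b\ell$, that is, block $b$ and the $\ell-1$ rounds before it. Blocks and windows are truncated at $T$.

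For $t$ in block $b\ge2$, the score $u_t(i)$ is the projection onto $[0,1]$ of
$$\langle x_t(i),\widehat\theta_{t_b}\rangle+\beta\|x_t(i)\|_{V_{t_b}^{-1}}.$$
By (1), all scores in block $b$ are $\mathcal F_{t_b}$-measurable, including those that the learner never computes.

### 2.3 Leased Candidate LinUCB

**Draws.** We first convert the challengers into $q$ independent uniform actions. Start with $\mathcal U=\mathcal A_{t-1}$ and repeat the following step $q$ times. With probability $|\mathcal U|/K$, output a uniform element of $\mathcal U$. Otherwise, output a uniform element of $\mathcal R_t\setminus\mathcal U$ and add it to $\mathcal U$.

Before each step, $\mathcal R_t\setminus\mathcal U$ is nonempty and, by induction, conditionally uniform among the subsets of $[K]\setminus\mathcal U$ of its size. The outputs are therefore i.i.d. uniform on $[K]$ and independent of $\mathcal F_{t-1}$. They all lie in $\mathcal D_t$. We call them *draws*, and write $Z_a$ for the action and $r_a$ for the round of draw $a$.

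**Leases.** The algorithm keeps two *ledgers*, one for even blocks and one for odd blocks. Windows of the same ledger are disjoint. Each ledger stores a credit $C(i)\ge0$ for every action. At the start of a window, its ledger fixes
$$c(i)=\min\{\ell,\,1+\lfloor C(i)\rfloor\},\qquad \mathcal T=\{i:C(i)\ge\ell\}$$
for the whole window. Actions in $\mathcal T$ are *tenured*. A draw $a$ made in the window is *live* in those rounds $t$ of the window with $r_a\le t<r_a+c(Z_a)$. A draw that falls in two windows is treated separately in each.

**Credit.** For $t$ in block $b\ge2$, let $f_t=\max_{i\in\mathcal T}u_t(i)$, with $f_t=0$ if $\mathcal T$ is empty. Let $m_t(y)$ be the number of live draws of window $b$ whose score exceeds $y$. The *value* of action $i$ is
$$\gamma_t(i)=\int_{f_t}^1\mathbf 1\{y<u_t(i)\}\,2^{-m_t(y)}\,dy.\tag{2}$$
Each live draw earns the value of its action. The total credit issued in round $t$ is thus
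$$g_t=\int_{f_t}^1m_t(y)\,2^{-m_t(y)}\,dy\le\tfrac12.\tag{3}$$

> **Algorithm 1: LC-LinUCB.** Start with any $\mathcal A_0$ and all credits zero. In round $t$:
>
> 1. Receive $\mathcal D_t$ and generate the $q$ draws.
> 2. In block 1, play any candidate. In block $b\ge2$, play $I_t\in\arg\max_{i\in\mathcal D_t}u_t(i)$. Then, for each live draw $a$ of window $b$, add $\gamma_t(Z_a)$ to $C(Z_a)$ in that block's ledger.
> 3. Update $V_t$ and $\widehat\theta_t$.
> 4. If $t$ ends a block and its ledger holds total credit at least $G=k\ell/8$, reset that ledger to zero.
> 5. List the actions with credit at least $\ell$ in either ledger, and the draws that stay live in round $t+1$. Form $\mathcal A_t$ from this list, padded with other candidates to size $k$.

If the list ever has more than $k$ entries, counted with multiplicity, the algorithm *overflows* and acts arbitrarily from then on. Until that happens, every listed action lies in $\mathcal D_t$, because an action earns credit only while it has a live draw. Hence Algorithm 1 is a $(k,q)$-policy. It does not need to know $s$.

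Some ingredients have older counterparts. Leases resemble time-to-live caching. Raising the presence of useful elements recalls the reweighting of Clarkson (1995). Weighting a level by how often it is covered recalls the potential of Filmus and Ward (2012).

**Computational cost.** A round evaluates $k+q$ scores and sorts at most $k+q$ live draws. This takes $O((k+q)(d^2+\log(k+q)))$ time. Ledgers can be reset lazily using time stamps.

## 3 Regret Analysis

### 3.1 Main Results

Fix $T\ge2$ and $\delta,\delta'\in(0,1)$. Write
$$\Lambda=\log\frac{20K\ell}{\delta'},\qquad\Lambda_T=\Lambda+2\log T,\qquad M=\lceil\log_2T\rceil.$$

**Theorem 1 (Problem-independent regret).** *Suppose the contexts have reaction delay $\tau$ and $\ell$ satisfies (1). With probability at least $1-\delta-\delta'$, simultaneously for all integers $s\ge1$ such that*
$$k\ \ge\ 120\,(M+1)\,\Lambda_T\,\frac{sK}{q\ell},\tag{4}$$
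*Algorithm 1 satisfies*
$$R_T(s)\le4\bar\beta\sqrt{T\Gamma}+3\ell\Gamma+31\,\frac{sK}{q}\,\Lambda .$$

**Theorem 2 (Problem-dependent regret).** *Work on the event of Theorem 1, with $s$ satisfying (4). Suppose that at most $s$ actions are ever optimal, and that in every round every suboptimal action has gap at least $\Delta_{\min}$. Then*
$$R_T\le\frac{16\bar\beta^2\Gamma}{\Delta_{\min}}+6\ell\Gamma+62\,\frac{sK}{q}\,\Lambda .$$

Since $\ell\le K$, the last term of each bound is $O(s(K/q)\log(K/\delta'))$ at every horizon. Two choices of $\ell$ are of interest.

- With $\ell=\min\{\lceil\tau/2\rceil,\lfloor K/q\rfloor\}$, condition (4) asks for $k=\widetilde O(s+sK/(q\tau))$. The regret is $\widetilde O(d\sqrt T+(s+d)K/q)$.
- If $\ell$ is also capped at $\max\{1,\lfloor sK/(q\Gamma)\rfloor\}$, then $\ell\Gamma\le\Gamma+sK/q$. Now $k=\widetilde O(d+s+sK/(q\tau))$ suffices. At fixed confidence and fixed $R,L,B,\lambda$,
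$$R_T(s)=O\Big(d\sqrt T\log T+\frac{sK}{q}\log K\Big).$$

For $s=1$, the last bound has the same order as the fixed-feature bound of Tong et al. (2026).

### 3.2 Proof Sketch

A *period* is the sequence of blocks served by one ledger between consecutive resets. Full proofs are in Appendix A.

**Capacity.** Let $p=q/K$. Each action is drawn at rate $p$ and then retained for at most $C(i)$ rounds. The expected number of retained draws in a ledger is therefore at most $pG\le k/8$. The number of tenured actions is at most about $G/\ell=k/8$.

**Growth of credit.** Changing one draw changes (2) by a factor of at most two. So an action's presence is nearly independent of its value, although all actions compete for credit. It follows that, within a period,
$$W=\frac{\exp\big(\frac p{15}\sum_t\gamma_t(i)\big)}{1+C(i)}$$
is a supermartingale. Credit stops growing once an action is tenured, so each action has total value $O(p^{-1}\log K)$ in the period.

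**Resets pay for themselves.** The shortfall against a shortlist is at most the total value of its members. Credit issued at levels below the shortlist's best score exceeds that value by at most a logarithmic factor. When a ledger fills, most of its credit was therefore issued at levels above the shortlist's best score. Those levels give a surplus that outweighs the shortfall, so only the last period of each ledger contributes regret. Paying for exploration out of the surplus of a maximum is an idea from the probing literature (Bhaskara et al., 2023; Guan, 2026).

**Confidence widths.** Optimism converts scores into rewards. The delay in the scores matters only in the $O(\Gamma)$ blocks over whose windows $\det V_t$ doubles.

## 4 Tradeoff Between Acceleration and Reaction Delay

The lower bounds below hold for every $(k,q)$-policy. They use $d=1$, a known parameter $\theta^\star=1$, features in $\{0,1\}$ and no noise. The contexts depend on the learner only through its past plays. Proofs are in Appendix B.

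### 4.1 Size of the Active Set

**Theorem 3 (Small active sets have linear regret).** *Let $q\le K/16$, $s\le K$, $\tau\ge1$ and*
$$n=\max\Big\{1,\ \min\Big\{\Big\lfloor\frac K{16q\tau}\Big\rfloor,\Big\lfloor\frac Ks\Big\rfloor\Big\}\Big\}.$$
*If $k\le sn/8$ and $T\ge K/q$, there are contexts with reaction delay $\tau$ on which every $(k,q)$-policy has $\mathbb E R_T(s)\ge T/4$.*

In the hard instance, one product category is in demand at a time, and an item sells out $\tau$ rounds after it is first recommended. A learner allowed to score any $s$ actions of its choice would have no regret on this instance. The factor $K/(q\tau)$ is therefore caused by persistence.

Theorems 1 and 3 place the threshold at $\widetilde\Theta(\min\{K,\ s+sK/(q\tau)\})$. Here the cap at $K$ corresponds to exhaustive scoring. The logarithms in (4) cannot all be removed.

**Theorem 4 (A logarithmic overhead for i.i.d. contexts).** *Let $s\ge2$ and $1\le T\le\big(\lfloor K/q\rfloor/(2s(k+2))\big)^2$. For every $(k,q)$-policy, there are i.i.d. contexts in which a fixed $s$-set always contains an optimal action and*
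$$\mathbb E R_T(s)\ge\frac T{64}\Big(1-\frac1s\Big)^k.$$

For example, take $T=\lfloor(K/q)^{3/2}\rfloor$ and $2\le s\le(K/q)^{1/10}$. Regret at most $(sK/q)\,\mathrm{polylog}\,T$ then requires $k=\Omega(s\log T)$.

### 4.2 Discovery Cost

**Theorem 5 (Unavoidable discovery cost).** *Let $k\le K/2$ and $q\le K/4$.*

*(a) If $T\ge sK/q$, there are oblivious contexts on which every $(k,q)$-policy has $\mathbb ER_T(s)\ge sK/(32q)$.*

*(b) Let $n$ be an integer with $3\le n\le K/(64q\tau)$, and let $T\ge ns(K/q)\log n$. There are contexts with reaction delay $\tau$ on which every $(k,q)$-policy has*
$$\mathbb ER_T(s)\ge\frac{sK}{32q}\log n.$$

Part (a) repeats the waiting-time argument of Tong et al. (2026, Theorem 3) $s$ times. Part (b) supplies the logarithm. If $q\tau\le K^{1-\varepsilon}$ and $T\ge sK^{1+\varepsilon}/q$, then for large $K$ the choice $n=\lfloor K^{\varepsilon/2}\rfloor$ gives $\Omega(\varepsilon s(K/q)\log K)$. This matches the discovery term of Theorem 1, and it holds even if half of all actions are retained.

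### 4.3 Active Set and Challenger Budget

When $s\le q\tau\le K$, the threshold reads
$$k\cdot q\cdot\tau=\widetilde\Theta(sK).$$
Retention, challenger rate and reaction delay can thus be traded against one another. Minimizing over $q$, the smallest scoring budget that avoids linear regret over long horizons is
$$k+q=\widetilde\Theta\big(s+\sqrt{sK/\tau}\big).$$
The best nominal acceleration $K/(k+q)$ is $\widetilde\Theta(\sqrt{K/s})$ for fully adaptive contexts and $\widetilde\Theta(K/s)$ for oblivious ones.

## 5 Limitations

The threshold for $k$ is determined only up to logarithmic factors. For oblivious contexts, our bounds on the discovery cost differ by a factor of $\log K$. We do not know whether the $\widetilde O(d)$ slots used to absorb the term $\ell\Gamma$ are needed. The algorithm requires a lower bound on $\tau$, although $\ell=1$ is always valid. The constants are not optimized, and we report no experiments.

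## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- D. Alabi, A. T. Kalai, K. Ligett, C. Musco, C. Tzamos and E. Vitercik. Learning to prune: Speeding up repeated computations. COLT, 2019.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 1995.
- D. Falck and T. Orton. Trading off resource budgets for improved regret bounds. NeurIPS, 2022.
- Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. STACS, 2012.
- Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
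- L. Li, W. Chu, J. Langford and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.
- B. Tong, D. Korovaitceva, M. Sheshukova, S. Samsonov and J. Komiyama. Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407, 2026.

## A Proofs of the Regret Upper Bounds

Let $p=q/K$, so that $p\ell\le1$. We may assume that (4) holds for $s=1$, since otherwise there is nothing to prove.

The ledgers are functions of the draws and the scores alone. For the analysis, we keep generating draws and updating the ledgers by the same formulas after an overflow. They are then defined on every sample path. Conditionally on $\mathcal F_{t_b}$, the draws of window $b$ are i.i.d. uniform, while its lease lengths and all $u_t$ and $f_t$ in block $b$ are fixed.

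By (3), a block issues at most $\ell/2$ credit. A ledger thus holds less than $G$ at the start of a window, and less than $G+\ell/2$ at all times. A tenured action has value zero, so $C(i)\le3\ell/2$ always.

**Lemma 6 (Capacity).** *The probability of an overflow is at most $\delta'/2$.*

*Proof.* Fix a round $t$ and a window $b$ containing it, and condition on $\mathcal F_{t_b}$. Let $N$ count the draws $a$ of this window with $r_a\le t$ and $c(Z_a)\ge t-r_a+2$. These include all draws of the window that are listed in round $t$. The variable $N$ is a sum of independent indicators, and
$$\mathbb EN\le p\sum_i(c(i)-1)\le pG\le k/8 .$$
Hence $\mathbb Ee^N\le e^{(e-1)k/8}\le e^{k/4}$, and $\mathbb P(N\ge k/4+z)\le e^{-z}$.

Take $z=\log(4T/\delta')$ and a union bound over the at most $2T$ pairs $(t,b)$. Each ledger has at most $k/8+1/2$ actions with credit at least $\ell$. So, with probability at least $1-\delta'/2$, every list has at most $3k/4+1+2z$ entries. This is at most $k$, because (4) gives $k\ge240\log(20T/\delta')$. ∎

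**Lemma 7 (One-block drift).** *Fix a block $b\ge2$ and an action $i$. Let $C$ be the credit of $i$ at the start of window $b$, let $X$ be the credit it earns in block $b$, and let $\Phi=\sum_{t\in\text{block }b}\gamma_t(i)$. Then*
$$\mathbb E\Big[e^{p\Phi/15}\,\frac{1+C}{1+C+X}\ \Big|\ \mathcal F_{t_b}\Big]\le1 .$$

*Proof.* All expectations are conditional on $\mathcal F_{t_b}$. If $C\ge\ell$, then $\Phi=X=0$. Otherwise the lease length is $c=1+\lfloor C\rfloor$, which satisfies $(1+C)/2\le c\le1+C$ and $c\le\ell$.

Changing the action of one draw changes each $m_t(y)$ by at most one. It therefore changes $\gamma_t(i)$ by a factor of at most two. By independence, for distinct draws $a,a'$ of the window,
$$\mathbb E[\mathbf 1\{Z_a=i\}\gamma_t(i)]\ge\frac1{2K}\,\mathbb E\gamma_t(i),\tag{5}$$
$$\mathbb E[\mathbf 1\{Z_a=Z_{a'}=i\}\gamma_t(i)]\le\frac2K\,\mathbb E[\mathbf 1\{Z_a=i\}\gamma_t(i)].\tag{6}$$
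Write $X=\sum_aX_a$, where
$$X_a=\mathbf 1\{Z_a=i\}\sum_{t\in\text{block }b,\ r_a\le t<r_a+c}\gamma_t(i).$$
The window begins $\ell-1$ rounds before the block. Each round of the block therefore appears in this sum for exactly $qc$ draws, and (5) gives
$$\mathbb EX\ge\frac{pc}2\,\mathbb E\Phi .$$

While $i$ has a live draw, $\gamma_t(i)\le1/2$. Thus $X\le\frac c2\sum_{a'}\mathbf 1\{Z_{a'}=i\}$. The window contains fewer than $2\ell q\le2K$ draws, so (6) gives
$$\mathbb EX^2\le\frac c2\sum_a\mathbb E\Big[X_a\Big(1+\sum_{a'\ne a}\mathbf 1\{Z_{a'}=i\}\Big)\Big]\le\frac{5c}2\,\mathbb EX .$$

Set $\xi=X/(1+C)$. The last two displays imply $\mathbb E\xi\ge p\,\mathbb E\Phi/4$ and $\mathbb E[\xi(1+\xi)]\le\frac72\mathbb E\xi$. By Cauchy–Schwarz, $(\mathbb E\xi)^2\le\mathbb E[\xi/(1+\xi)]\,\mathbb E[\xi(1+\xi)]$. Hence
$$\mathbb E\frac\xi{1+\xi}\ge\frac27\,\mathbb E\xi\ge\frac{p\,\mathbb E\Phi}{14}.$$
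Finally, $0\le p\Phi\le p\ell\le1$, and $e^{z/15}-1\le z/14$ on $[0,1]$. Therefore
$$\mathbb E\frac{e^{p\Phi/15}}{1+\xi}\le\mathbb E\big[e^{p\Phi/15}-1\big]+1-\mathbb E\frac\xi{1+\xi}\le1.\qquad∎$$

**Lemma 8 (Total value in a period).** *With probability at least $1-\delta'/2$, for both ledgers, every $h\ge1$ and every action $i$,*
$$\sum_{t\in\text{period }h}\gamma_t(i)\le\frac{15}p(\Lambda+2\log h).$$

*Proof.* Fix the ledger, $h$ and $i$. At the end of each block of period $h$, before any reset, let
$$W=\frac{\exp\big(\frac p{15}\sum_t\gamma_t(i)\big)}{1+C(i)},$$
where the sum runs over the period so far. Set $W=1$ before the period, and keep $W$ constant after it.

Whether block $b$ belongs to period $h$ is $\mathcal F_{t_b}$-measurable. The value of $W$ after block $b$ is known before window $b+2$ begins. By Lemma 7, $W$ is thus a nonnegative supermartingale along the ledger's blocks, started at one.

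By the maximal inequality, $W$ stays below $4Kh(h+1)/\delta'$ except with probability $\delta'/(4Kh(h+1))$. These probabilities sum to $\delta'/2$ over the two ledgers, all $h$ and all $i$. The claim follows from $1+C(i)\le5\ell/2$ and $h(h+1)\le2h^2$. ∎

**Lemma 9 (Shortfall in scores).** *Suppose that no overflow occurs and the event of Lemma 8 holds. Let $s$ satisfy (4), let $1\le|S|\le s$, and put $\sigma_t=\max_{i\in S}u_t(i)$ and $v_t=u_t(I_t)$. Then*
$$\sum_{t=\ell+1}^T(\sigma_t-v_t)\le\frac{30s\Lambda}p+1 .$$

*Proof.* Define
$$J_t=\int_{f_t}^1\mathbf 1\{y<\sigma_t\}\,2^{-m_t(y)}\,dy\le\sum_{i\in S}\gamma_t(i).$$
Tenured actions and live draws are candidates. Hence $v_t\ge f_t$, and $m_t(y)=0$ for $y\ge v_t$. It follows that
$$(\sigma_t-v_t)_+\le J_t.\tag{7}$$

Split the integral (3) at $\sigma_t$. For $y\ge\sigma_t$, the integrand is at most $1/2$ and vanishes unless $y<v_t$. For $y<\sigma_t$, use
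$$m2^{-m}\le M2^{-m}+(m-M)_+2^{-m}\le M2^{-m}+\frac1{2T},$$
which holds for every integer $m\ge0$. This gives $2g_t\le(v_t-\sigma_t)_++2MJ_t+1/T$. Together with (7),
$$\sigma_t-v_t\le(2M+1)J_t-2g_t+\frac1T.\tag{8}$$

Consider one ledger, and let $h\le T$ be the index of its last period. Each earlier period ends in a reset, so it has $\sum_tg_t\ge G$. Condition (4) gives $2G\ge15(2M+2)s\Lambda_T/p$, while Lemma 8 gives $\sum_tJ_t\le15s\Lambda_T/p$. By (8), an earlier period with $n$ rounds therefore contributes at most
$$-\frac{15s\Lambda_T}p+\frac nT\le-\frac{30s}p+\frac nT .$$
By (7) and Lemma 8, the last period contributes at most
$$\frac{15s}p(\Lambda+2\log h)\le\frac{15s\Lambda}p+\frac{30s}p(h-1).$$
The $h-1$ earlier periods cancel the final term. Summing over both ledgers proves the claim, since the terms $n/T$ add up to at most one. ∎

*Proof of Theorem 1.* By (F1) and Lemmas 6 and 8, the event $\mathcal E_\delta$ and the hypotheses of Lemma 9 hold together with probability at least $1-\delta-\delta'$. This event does not depend on $s$ or $S$.

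On this event, $u_t(i)\ge\mu_t(i)$ for all $i$ and all $t>\ell$. For $t$ in block $b\ge2$,
$$0\le w_t:=v_t-\mu_t(I_t)\le\min\{1,\ 2\beta\|x_t(I_t)\|_{V_{t_b}^{-1}}\}.$$
Consequently,
$$\max_{i\in S}\mu_t(i)-\mu_t(I_t)\le\sigma_t-v_t+w_t.\tag{9}$$

Call block $b\ge2$ *stale* if $\det V_{t-1}>2\det V_{t_b}$ for some $t$ in it, and *fresh* otherwise. Over the window of a stale block, $\log\det V_t$ grows by more than $\log2$. Windows of equal parity are disjoint, so (F2) allows at most $2\Gamma/\log2\le3\Gamma$ stale blocks.

In a fresh block, (F3) gives $w_t^2\le8\bar\beta^2\min\{1,\|x_t(I_t)\|^2_{V_{t-1}^{-1}}\}$. By (F2),
$$\sum_{t\text{ in fresh blocks}}w_t^2\le16\bar\beta^2\Gamma.\tag{10}$$
Cauchy–Schwarz now yields $\sum_{t>\ell}w_t\le4\bar\beta\sqrt{T\Gamma}+3\ell\Gamma$.

The first block costs at most $\ell$. Sum (9), apply Lemma 9, and use $\ell+1\le2/p\le s\Lambda/p$. ∎

*Proof of Theorem 2.* Let $S$ be the set of actions that are optimal in at least one round, and let $\Delta_t$ be the regret of round $t$. We claim that in a fresh block,
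$$\Delta_t\le2(\sigma_t-v_t)+w_t^2/\Delta_{\min}.$$
If $\Delta_t=0$, then $I_t\in S$, so $\sigma_t\ge v_t$ and the claim holds. Otherwise $\Delta_t\ge\Delta_{\min}$, so $w_t\le\Delta_t/2+w_t^2/(2\Delta_{\min})$, and the claim follows from (9).

In a stale block, (9) gives $\Delta_t\le2\Delta_t\le2(\sigma_t-v_t)+2$. Summing and using (10) and Lemma 9,
$$R_T\le\ell+2\Big(\frac{30s\Lambda}p+1\Big)+\frac{16\bar\beta^2\Gamma}{\Delta_{\min}}+6\ell\Gamma .$$
Since $\ell+2\le2s\Lambda/p$, the theorem follows. ∎

## B Proofs of the Lower Bounds

In each construction $x_t(i)=\mu_t(i)\in\{0,1\}$. The environment's random choices are independent of the policy's randomization.

*Proof of Theorem 3.* Note that $k\le sn/8\le K/8$. First suppose $\tau\le K/(16q)$, so that $n\tau\le K/(16q)$.

Fix $s$ disjoint pools of $n$ actions each. Divide time into seasons of $H=n\tau$ rounds, and choose a pool uniformly and independently for each complete season. Set $\mu_t(i)=1$ if $i$ belongs to the current pool and was not played in any round $r\le t-\tau$ of the current season. All other means, including those in a final incomplete season, are zero. These contexts have reaction delay $\tau$.

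Fix a complete season, and let $N$ be the number of members of its pool that are candidates at some point during it. The active set at the start of the season is independent of the pool. In each round, an inactive action is a challenger with probability $q/(K-k)\le2q/K$. Hence
$$\mathbb EN\le\frac ks+\frac{2qnH}K\le\frac n8+\frac n8=\frac n4 .$$
Each action pays the learner at most $\tau$ times in the season. The learner's expected reward is therefore at most $\tau n/4=H/4$.

Now form a shortlist by taking one uniform member of each pool, independently of everything else. With probability at least $1-\mathbb EN/n\ge3/4$, its member in the current pool is not played during the season. That member then has mean one for all $H$ rounds. The expected regret against this shortlist is thus at least $H/2$ per season, and
$$\mathbb ER_T(s)\ge\frac H2\Big\lfloor\frac TH\Big\rfloor\ge\frac T4 .$$

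If $\tau>K/(16q)$, then $n=1$. Use the construction with $n=1$ and delay parameter one, which is allowed because $q\le K/16$. Seasons then last a single round, so the contexts are i.i.d. and have every reaction delay. ∎

*Proof of Theorem 4.* Let $n=\lfloor K/q\rfloor$. The hypothesis on $T$ implies $n\ge s$. Actions outside $[n]$ always have mean zero.

Under $\mathbb P_0$, the means of the actions in $[n]$ are Bernoulli$(1/s)$, independently across actions and rounds. For an $s$-set $S\subseteq[n]$, the law $\mathbb P_S$ differs only on $S$. In each round, one independently and uniformly chosen member of $S$ has mean one and the others have mean zero. Let $U$ count the rounds in which every candidate has mean zero. Under $\mathbb P_S$, we have $R_T(s)\ge U$.

Generate $\mathcal R_t$ as the first $q$ inactive entries of an independent uniform permutation of $[K]$. Then $\mathcal D_t$ consists of the first $q$ entries of that permutation and $k$ other actions. Hence $|\mathcal D_t\cap[n]|\le k+N_t$, where $N_t$ counts the members of $[n]$ among the first $q$ entries.

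Since $qn\le K$, we have $\mathbb EN_t\le1$ and $\mathbb E[N_t(N_t-1)]\le1$, so $\mathbb E(k+N_t)^2\le(k+2)^2$. By Markov's inequality, with probability at least $1/2$,
$$\sum_tN_t\le4T\qquad\text{and}\qquad\sum_t(k+N_t)^2\le4T(k+2)^2 .$$
Condition on permutations with these two properties and on the policy's random seed.

Call a transcript *$S$-neutral* if none of its candidate sets contains two members of $S$. Such a transcript has the same probability under $\mathbb P_0$ and $\mathbb P_S$, because a single member of $S$ has a Bernoulli$(1/s)$ mean under both laws. For a fixed transcript and a uniform $S$, neutrality fails with probability at most
$$\sum_t\binom{k+N_t}2\frac{s^2}{n^2}\le\frac{2T(k+2)^2s^2}{n^2}\le\frac12 .$$
Since $U$ is a nonnegative function of the transcript, the average of $\mathbb E_SU$ over $S$ is at least
$$\frac12\,\mathbb E_0U\ge\frac12\sum_t\Big(1-\frac1s\Big)^{k+N_t}\ge\frac T2\Big(1-\frac1s\Big)^{k+4}.$$
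The last step is Jensen's inequality. Removing the conditioning loses a factor of two, and $(1-1/s)^4\ge1/16$. Some $S$ attains at least the average. ∎

*Proof of Theorem 5.* Both parts use consecutive trials of $H$ rounds. Each trial has an independent uniform target in $[K]$. All other actions have mean zero, as do all actions after the last trial. A target is *missed* if it is never a candidate during its trial. Conditionally on the earlier trials, this has probability
$$\Big(1-\frac kK\Big)\Big(1-\frac q{K-k}\Big)^H.\tag{11}$$

(a) Run $s$ trials with $H=\lfloor K/(4q)\rfloor\ge K/(8q)$. Give each target mean one throughout its trial. The probability (11) is at least $1-(k+qH)/K\ge1/4$. The set of targets earns one in every round of every trial, and the learner earns nothing in a trial whose target is missed. Hence $\mathbb ER_T(s)\ge sH/4\ge sK/(32q)$.

(b) Run $ns$ trials with
$$H=\Big\lfloor\frac K{4q}\log n\Big\rfloor\ge\frac K{8q}\log n .$$
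The target has mean one in round $t$ of its trial unless it was played in a round $r\le t-\tau$ of that trial, in which case it has mean zero. These contexts have reaction delay $\tau$. The learner earns at most $\tau$ per trial, so its total reward is at most $ns\tau\le sK/(64q)$.

Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the probability (11) is at least $\frac12e^{-4qH/K}\ge1/(2n)$. Split the trials into $s$ groups of $n$. Each group contains a missed target with probability at least $1-e^{-1/2}>3/8$.

Form a shortlist from one missed target in each group that has one, or from any single action if no group does. A missed target keeps mean one for its whole trial. The shortlist's expected reward is therefore at least $3sH/8$. Since $\log n\ge1$,
$$\mathbb ER_T(s)\ge\frac{3sK}{64q}\log n-\frac{sK}{64q}\ge\frac{sK}{32q}\log n.\qquad∎$$
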